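# Exact Goemans–Williamson Moat Growing in Strongly Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hegde, Indyk, and Schmidt simulate the Goemans–Williamson (GW) scheme by repeatedly splitting the slack of each edge between its two endpoints. Their running time bound is proportional to the bit precision of the input. We ask whether this dependence is necessary. For edge splitting it is: every deterministic local splitting rule needs $\Omega(nm)$ updates on some graphs with $n$ nodes and $m$ edges. For the GW scheme it is not. We give a Las Vegas algorithm that reproduces the scheme exactly, on every graph and for arbitrary real costs and prizes, in expected time $(n+m)\log^{O(1)} n$. The best previous bound independent of the precision was $\tilde O(n\sqrt m)$. Our main tool is a data structure that monitors inequalities $x_u+x_v<c$ between increasing real counters in polylogarithmic expected amortized time. It answers each false alarm with a short random walk, and it learns from these walks splits that last.

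## 1. Introduction

The moat-growing scheme of (Agrawal et al., 1995; Goemans & Williamson, 1995) underlies many approximation algorithms for network design. In (Hegde et al., 2015), a version of it for the prize-collecting Steiner forest problem (PCSF) drives the projections for graph-structured sparsity. The scheme is hard to implement quickly because a cluster with many incident edges can stop and restart many times. Each such change reschedules all of these edges.

The algorithm PCSF-FAST of (Hegde et al., 2015) gives each endpoint a share of the slack of an edge, and it revisits the edge only when a share is used up. The stated running time is $O(\alpha m\log n)$ for $\alpha$-bit inputs. Yet the reported experiments show fewer than three events per edge. This suggests a question: *is the factor $\alpha$ a feature of the analysis, of edge splitting, or of moat growing itself?*

We show that it is a feature of edge splitting (Section 3), and that moat growing can do without it.

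**Theorem 1.** *There is a Las Vegas algorithm that, given a graph with $n$ nodes, $m$ edges, and nonnegative real costs and prizes, computes exactly the clusters, dual values, and forest of the GW scheme for PCSF. Its expected running time is $(n+m)\log^{O(1)}n$. It accesses real numbers only by addition, subtraction, halving, and comparison.*

The proof also applies to other activity rules, such as the one for Steiner forest. It rests on a data structure for *triggers* $x_u+x_v\ge c$ on increasing counters, which we define formally in Section 2.

**Theorem 2.** *There is a Las Vegas data structure for the trigger problem that processes $N$ insertions and $U$ other operations on $n$ counters in expected total time $(n+N+U)\log^{O(1)}N$.*

The exponent of the logarithm is large, and we do not propose the algorithm for practical use. We do not know a deterministic algorithm with the same bound.

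**Related work.** The original implementation of the scheme takes $O(n^2\log n)$ time. Klein (1994) obtained $O(n\sqrt m\log n)$. Gabow & Pettie (2002) obtained $O(n^2)$ and extended their method to sparse graphs. To our knowledge, $n\sqrt m$ has remained the best precision-independent bound for general graphs, up to logarithmic factors. For $m=O(n)$, Theorem 1 lowers the exponent from $3/2$ to $1$.

Each earlier nearly-linear implementation has a restriction:

- Cole et al. (2001), who introduced dynamic edge splitting, simulate the scheme approximately. They take $O(k(n+m)\log^2 n)$ time and lose $n^{-k}$ in the approximation ratio.
- Eisenstat et al. (2012) simulate it exactly in $O(n\log n)$ time, on graphs that exclude a fixed minor.
- Hegde et al. (2015) simulate it exactly on all graphs, with the factor $\alpha$.

**Techniques.** We approximate many thresholds from below by sums $p_u+p_v$ of node potentials. A single inequality then certifies a large group of triggers. This inequality may fail long before any trigger fires. We show that such a failure is nevertheless informative. If we propagate the current value of an offending counter along a short random walk, we have a fair chance of finding an edge that will fire soon, or a split of some edge that will not fail soon. The algorithm cannot recognize these good splits, but it can afford to keep all the splits it finds.

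Several ingredients are borrowed. Certificates with failure times come from kinetic data structures (Basch et al., 1999), and we handle insertions with the logarithmic method (Bentley & Saxe, 1980). Lemma 5 combines shared random samples, in the spirit of (Broder, 1997), with the entropy method for coupling random walks (Kaimanovich & Vershik, 1983; Benjamini et al., 2015). Dividing slack between counters is standard in distributed monitoring (Cormode et al., 2011). Certifying many real inequalities from a small sample is related in spirit to (Kane et al., 2019).

## 2. Preliminaries

We use a RAM with words of logarithmic size, random bits, and real registers that support the four operations in Theorem 1. The notation $\tilde O$ hides polylogarithmic factors in the number of input items. It never hides a dependence on their values.

**Moat growing.** The input is a simple graph with edge costs $c$ and node prizes $\pi$. The scheme maintains a partition of the nodes into *active* and *inactive* clusters, starting from active singletons. The dual value of a cluster is the time for which it has been active. The *radius* $d_v$ is the total time that node $v$ has spent in active clusters.

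An edge $e=(u,v)$ between different clusters has *slack* $c(e)-d_u-d_v$, and it is *tight* if its slack is zero. There are two kinds of events:

- A tight edge with an endpoint in an active cluster merges its two clusters into a new active cluster. Their remaining prizes are added.
- An active cluster, which spends its prize at unit rate, runs out of prize and becomes inactive.

Among simultaneous events, deactivations come first, and other ties are broken by a fixed order. For PCSF, growth stops when $g$ active clusters remain, where $g$ is the target number of trees. A linear-time pruning phase follows (Johnson et al., 2000; Hegde et al., 2015).

**The trigger problem.** There is a clock $t$, and there are counters $x_v(t)$ that start at zero. Each counter grows at rate $0$ or $1$. We support three operations:

- SETRATE changes the rate of one counter.
- INSERT creates a trigger $e=(u,v)$ with a real threshold $c(e)$. Its *firing time* is the first time, from its insertion on, at which $x_u+x_v\ge c(e)$.
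- ADVANCE$(T)$ moves the clock to $T$ or to the earliest firing time of an unreported trigger, whichever comes first. It reports all unreported triggers that have fired, in order of insertion.

A discrete increment is a special case, since we can run one counter while the others rest. We assume that the bound $N$ on the number of insertions is known and exceeds a large constant. We write $\lambda=\lceil\log_2 2N\rceil$.

The correct answers depend only on the operations, so they reveal nothing about our random choices. Hence *the trajectories $x_v(\cdot)$ and all firing times can be treated as fixed in advance*, even if the user chooses operations adaptively.

We give each counter a left and a right copy, and we let each trigger join a left copy to a right copy. A set of triggers is then the edge set of a bipartite multigraph.

A *split* of $e=(u,v)$ is a pair of reals $(\theta_u,\theta_v)$ with $\theta_u+\theta_v=c(e)$. It *holds* while $x_u<\theta_u$ and $x_v<\theta_v$. While a split of $e$ holds, $e$ has not fired.

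## 3. The limits of edge splitting

An edge splitting algorithm divides the slack of every edge into two nonnegative shares, and it must update the edge before an endpoint overdraws its share. We call its rule *local* if the shares of an edge depend only on its cost and on the past radii of its endpoints.

PCSF-FAST starts with equal shares. When an active endpoint has no share left, it divides the slack evenly if the other endpoint is active. Otherwise it gives all of the slack to the active endpoint.

**Proposition 3.** *Let $2\le k\le m'\le k^2$ and $1\le h\le k$. There are PCSF instances with $n=\Theta(k)$ nodes and $m=\Theta(m')$ edges with each of the following properties.*

*(a) All values are integers of size $O(n)$, and PCSF-FAST processes $\Omega(nm)$ edge events.*

*(b) All values are integers with $O(h+\log n)$ bits, and a given deterministic local rule makes $\Omega(hm)$ updates.*

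*Proof.* Take two stars $A$ and $B$ with $k$ nodes each, in which all costs and prizes equal $2$. Each star becomes one cluster at time $1$ and becomes inactive at time $k+1$. Join the stars by $m'$ *cross edges* of cost $2(k+1)+\sigma$. These edges have slack $\sigma$ at time $k+1$.

We can reactivate a star during any later interval $[s,s+a]$, which we call a *pulse*. To do so, attach to its center a new leaf with prize $s+a$. Let the cost of the new edge be $s$ plus the radius of the center at time $s$. The leaf then merges with the star at time $s$, with remaining prize $a$, and has no earlier effect on it. We leave a pause of length $1$ before each pulse. We also set $g=1$ and add an isolated node whose prize outlasts all pulses.

(a) Let $\sigma=8k$. Apply a pulse of length $6k$ to $A$. Every cross edge has an event, after which its share at $B$ is zero. Now apply $k$ pulses of length $1$, alternately to $B$ and $A$. Each pulse activates the side with share zero while the other side is inactive. So every cross edge has an event, and the zero share moves to the other side. The slack never falls below $k$, and there are at least $km'$ events.

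(b) Let $\sigma=4^h$. Suppose the current slack is $z$. On one of the two sides, at least half of the cross edges have share at most $z/2$. A pulse of length $3z/4$ on that side forces an update of each of them and leaves slack $z/4$. We repeat this $h$ times. A local rule cannot see later pulses, so the construction defines a fixed instance. □

Part (a) shows that the bound of $O(\alpha m)$ events in Corollary 27 of (Hegde et al., 2015) requires a small change to the rule described there. One can split evenly, regardless of activity, until the slack falls below the time unit given by their Theorem 26. Each such event halves the slack, which restores the bound. Part (b) shows that no deterministic local rule removes the factor $\alpha$. Our algorithm therefore lets edges share information.

## 4. Random walks on the trigger graph

In this section, $G$ is a bipartite multigraph formed by $k$ triggers, where $1\le k\le N$. It has no isolated nodes, and so it has at most $2^\lambda$ nodes.

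Let $D_v$ be the least power of two with $D_v\ge\deg(v)$. Node $v$ has $D_v$ *ports*: one for each incident edge, and the rest *idle*. A *step* from $v$ picks a uniformly random port and follows its edge, or stays at $v$ if the port is idle. All transition probabilities are dyadic. The stationary distribution is proportional to $D$, and $\sum_v D_v<4k$.

A *walk* is a start node together with a sequence of ports. A *probe* from $v$ is a random walk of $\lambda$ steps. If a walk $w$ traverses the edges $e_1,\dots,e_s$, ignoring idle steps, then its *value* is
$$p(w)=c(e_1)-c(e_2)+c(e_3)-\cdots .$$

### 4.1. Splits from walks

Let $w$ traverse $e_1,\dots,e_s$ through the nodes $v_0,\dots,v_s$. Given a real *level* $x$, set
$$\theta_0=x,\qquad \theta_i=c(e_i)-\theta_{i-1}.$$
We say that $w$ *generates* the split $(\theta_{i-1},\theta_i)$ of $e_i$ at level $x$. Note that $\theta_s=x-p(w)$ if $s$ is even, and $\theta_s=p(w)-x$ if $s$ is odd.

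The following notions are used only in the analysis. A *horizon* $H$ is a nonempty initial interval of the run. For a fixed horizon, let
$$I_v=\{\theta:\ \theta\le x_v(t)\text{ for some }t\in H\}.$$

- An edge $e=(u,v)$ is *doomed* if $x_u(t)+x_v(t)\ge c(e)$ for some $t\in H$.
- A split is *lasting* if $\theta_u\notin I_u$ and $\theta_v\notin I_v$. It then holds throughout $H$.
- A walk is *regular* at level $x$ if $\theta_i\in I_{v_i}$ for all even $i$ and $\theta_i\notin I_{v_i}$ for all odd $i$. Otherwise it is *crossed*.

**Lemma 4.** *Fix a horizon.*

*(a) If a walk is crossed at level $x$, then it and all its extensions are crossed at every level $x'\ge x$.*

*(b) If a walk from $v$ is crossed at a level $x\in I_v$, then it traverses a doomed edge or generates a lasting split.*

*(c) Let $w$ and $w'$ start on opposite sides of $G$ and end at the same node. If $x+x'\ge p(w)+p(w')$, then $w$ is crossed at level $x$ or $w'$ is crossed at level $x'$.*

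*Proof.* (a) The sets $I_v$ are downward closed. Moreover, $\theta_i$ increases with $x$ for even $i$ and decreases with $x$ for odd $i$.

(b) Let $i\ge1$ be the first index that violates regularity. If $i$ is odd, then $\theta_{i-1}\in I_{v_{i-1}}$ and $\theta_i\in I_{v_i}$. Since counters never decrease, $e_i$ is doomed. If $i$ is even, then neither membership holds, so the split of $e_i$ is lasting.

(c) Let $r$ be the common end. By symmetry, assume that $w$ has an even number of edges and $w'$ an odd number. If both walks are regular, then $x-p(w)\in I_r$ and $p(w')-x'\notin I_r$. Hence $x-p(w)<p(w')-x'$, contrary to the assumption. □

### 4.2. Potentials from walks

A *cover* assigns to some nodes $v$ a walk $W_v$ from $v$, and with it the potential $p_v=p(W_v)$. An edge $e=(u,v)$ is *covered* if $W_u$ and $W_v$ exist, end at the same node, and satisfy $p_u+p_v\le c(e)$. We want to cover many edges while each $W_v$ still resembles a probe.

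Given a length $\ell$, we define a distribution $\nu_v$ on walks from each node $v$. A right node takes $\ell$ steps. A left node follows a uniformly random incident edge and then takes $\ell$ steps. We write $\nu_v(r)$ and $\nu_v(R)$ for the probabilities of ending at a node $r$ and in a set $R$. The absolute constant $\beta>0$ is fixed in the proof below.

**Algorithm 1** COVER$(G)$

1. Choose $\ell\in\{0,\dots,\lambda-1\}$ and $q\in\{1,2^{-1},\dots,2^{-\lambda-3}\}$ uniformly at random.
2. Put each node into a set $R$ independently with probability $q$.
3. For each node $v$ with $\nu_v(R)\ge q/8$, independently draw $W_v$ from $\nu_v$ conditioned on ending in $R$.
4. If at least $\beta k/\lambda$ edges are covered, return the cover. Otherwise start again.

**Lemma 5.** COVER *runs in expected time $\tilde O(k)$. For every node $v$ and every set $\mathcal W$ of walks from $v$, the returned cover satisfies*
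$$\Pr[W_v\text{ exists and lies in }\mathcal W]\ \le\ O(\lambda)\cdot\Pr[\text{a probe from }v\text{ has a prefix in }\mathcal W].\tag{1}$$

*Proof.* We first show that one trial covers $\Omega(k/\lambda)$ edges in expectation. Consider the following experiment. Choose $\ell$ as in the algorithm, a uniformly random edge $e=(u,v)$ with $u$ on the left, and a walk $w\sim\nu_v$. Let $r$ be the end of $w$, and let $\rho=\nu_v(r)/\nu_u(r)$. Given $\ell$ and $u$, the concatenation $ew$ has distribution $\nu_u$.

*Adjacent nodes have similar walks.* Let $X_0,X_1,\dots$ be the stationary walk and $P$ its transition matrix. Let $\eta_i$ be the conditional entropy of $X_i$ given $X_0$, in nats. Then $\eta_0=0$ and $\eta_\lambda\le\lambda$. By stationarity,
$$\eta_{\ell+1}-\eta_\ell=\mathbb E\ln\frac{P^\ell(X_1,X_{\ell+1})}{P^{\ell+1}(X_0,X_{\ell+1})}=\mathbb E\,\mathrm{KL}\big(P^\ell(X_1,\cdot)\,\big\|\,P^{\ell+1}(X_0,\cdot)\big).$$
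The first step traverses any given edge from left to right with probability at least $1/(4k)$, and divergences are nonnegative. So the average of $\mathrm{KL}(P^\ell(v,\cdot)\,\|\,P^{\ell+1}(u,\cdot))$ over the edges is at most $4(\eta_{\ell+1}-\eta_\ell)$.

The endpoint distribution of $\nu_u$ is the mixture of the distributions $P^\ell(v,\cdot)$ over the edges at $u$. The mixture minimizes the average divergence, so substituting it for $P^{\ell+1}(u,\cdot)$ preserves the bound. Averaging over $\ell$ now gives $\mathbb E\ln\rho\le4$. We also have $\mathbb E[1/\rho]\le1$. Since $\max(\ln\rho,0)\le\ln\rho+1/\rho$, it follows that $\mathbb E\max(\ln\rho,0)\le5$.

*Typical walks.* Let $\kappa=\exp(40)$. Call $(\ell,e,w)$ *typical* if

1. $\nu_u(r)\ge2^{-\lambda-3}$,
2. $\rho\ge1/8$,
3. $\rho\le\kappa$, and
4. a walk $w'\sim\nu_u$ conditioned on ending at $r$ satisfies $p(w')\le p(ew)$ with probability at least $1/2$.

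Condition 1 fails with probability at most $1/8$, because there are at most $2^\lambda$ nodes. Conditions 2 and 3 each fail with probability at most $1/8$, by Markov's inequality. Condition 4 fails with probability at most $1/2$, because $ew$ and $w'$ have the same distribution given $\ell$, $u$, and $r$. Hence the triple is typical with probability at least $1/8$.

*Coverage.* Fix a typical triple and run a trial with this $\ell$. With probability $1/(\lambda+4)$, we have $q\le\nu_u(r)<2q$. Then $r\in R$ with probability $q$. In that case both $W_u$ and $W_v$ exist, by condition 2.

The other nodes contribute at most $2q$ to $\nu_u(R)+\nu_v(R)$ in expectation. So with probability at least $1/2$, they contribute at most $4q$, and then
$$\nu_u(R)\le6q,\qquad \nu_v(R)\le(2\kappa+4)q.$$
Given such a set $R$, we have $W_v=w$ with probability at least $\nu_v(w)/((2\kappa+4)q)$. Independently, with probability at least $(q/2)/(6q)=1/12$, the walk $W_u$ ends at $r$ and has value at most $p(ew)=c(e)-p(w)$. The factors $q$ cancel, and we obtain
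$$\Pr[e\text{ is covered and }W_v=w\mid\ell]\ \ge\ \frac{\nu_v(w)}{24(2\kappa+4)(\lambda+4)}.$$

Now sum over the typical pairs $(e,w)$ and average over $\ell$. The expected number of covered edges is at least $2\beta k/\lambda$ for an absolute constant $\beta>0$. At most $k$ edges are covered, so a trial is accepted with probability at least $\beta/\lambda$.

*Marginals.* Given $\ell$ and $q$, a trial sets $W_v=w$ with probability at most $q\cdot\nu_v(w)/(q/8)=8\nu_v(w)$. Since $D_v\le2\deg(v)$, this is at most $16$ times the probability that a probe begins with $w$. For fixed $\ell$, all these walks have the same number of steps, so the corresponding events for the probe are disjoint. Conditioning on acceptance costs a factor of at most $\lambda/\beta$. This proves (1).

*Running time.* For every node and every $i\le\ell$, we compute by dynamic programming the probability that $i$ steps end in $R$. These are dyadic numbers with $O(\lambda^2)$ bits. With prefix sums over the ports, we can sample each step of a conditioned walk exactly in expected time $\tilde O(1)$. □

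### 4.3. Blocks

A *block* consists of a graph $G$ and a cover returned by COVER$(G)$. Initially the block *holds* the covered edges. It may later *drop* them, but the graph $G$ does not change.

Let $E_r$ be the set of held edges whose two walks end at $r$. For each nonempty $E_r$, the block maintains the certificate
$$\max_{u}\,(x_u-p_u)+\max_{v}\,(x_v-p_v)<0,\tag{2}$$
where $u$ and $v$ range over the left and the right endpoints of $E_r$. While (2) is true, no trigger in $E_r$ has fired.

Whenever (2) is false, we have a *collision* between two maximizing nodes $u$ and $v$. These nodes need not be adjacent. The block then does the following.

1. It runs fresh probes in $G$ from $u$ and from $v$. It outputs the splits that they generate at the current levels $x_u$ and $x_v$, respectively.
2. It drops one edge of $E_r$ at $u$ and one at $v$. The two edges may coincide.

The next lemma charges collisions to progress.

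**Lemma 6.** *Fix a horizon $H$ and $\varepsilon\in[1/N,1]$, and create a block on $G$. Let $Z$ be its number of collisions within $H$. Let $Y$ be the number of edges of $G$ that are doomed or for which the block outputs a lasting split within $H$. Then*
$$\mathbb EZ\le O(\lambda\varepsilon k)+\frac{12\lambda}{\varepsilon}\,\mathbb EY.$$
*The bound holds conditionally on everything before the creation of the block. It also holds if the block is destroyed at a time that depends on the past.*

*Proof.* Let $\psi_v(x)$ be the probability that a probe from $v$ is crossed at level $x$. Call a probe that the block runs from $v$ *promising* if $\psi_v(x_v)\ge\varepsilon$ at that time. Call $v$ *unlucky* if $W_v$ exists and is crossed at some level $x$ with $\psi_v(x)<\varepsilon$.

There are finitely many walks of at most $\lambda$ steps. By Lemma 4(a), the sets of those crossed at different levels are nested. So the walks that would make $v$ unlucky, if there are any, are all crossed at a single level $x$ with $\psi_v(x)<\varepsilon$. By (1), node $v$ is unlucky with probability $O(\lambda\varepsilon)$.

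By Lemma 4(c), each collision involves an unlucky node or starts a promising probe. Node $v$ takes part in at most $\deg(v)$ collisions, because each of them drops an edge at $v$. So the expected number of collisions with an unlucky node is $O(\lambda\varepsilon k)$. Given the past, a promising probe is crossed with probability at least $\varepsilon$. If $Z'$ is the number of crossed probes within $H$, we obtain
$$\mathbb EZ\le O(\lambda\varepsilon k)+\mathbb EZ'/\varepsilon.\tag{3}$$

By Lemma 4(b), each crossed probe traverses one of the $Y$ edges. It remains to bound the congestion. Imagine that $\deg(v)$ independent probes are drawn in advance for each node $v$ and revealed when needed. Since $\deg\le D$ and $D$ is stationary, each port is used in each step by at most one of these probes in expectation. So the number of probes that traverse a given edge is a sum of independent indicators with mean at most $2\lambda$. By the Chernoff bound, it exceeds $12\lambda$ with probability at most $2^{-12\lambda}\le N^{-12}$.

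There are at most $N$ edges and $2k$ probes. Hence $\mathbb EZ'\le12\lambda\,\mathbb EY+2kN^{-11}$. Substituting this into (3) completes the proof. □

## 5. A fast data structure for triggers

If no trigger ever fired, Lemma 6 would essentially suffice, since an edge with a lasting split needs no further attention. A doomed edge, however, can be counted in many blocks. We limit this effect by moving frequently dropped triggers to a smaller copy of the structure.

### 5.1. Algorithm

The structure consists of *stages* $0,\dots,J$, where $J=\lceil\log_2N\rceil$. Each stage works in *epochs*. New triggers are admitted to stage $J$. Within an epoch, each admitted trigger has a drop count and a list of splits, initially zero and empty. A trigger is either *pinned* to one split that holds, or held by a block in the *pool* of its stage, or waiting to be placed.

**The pool.** To *build* a set of $k$ triggers, we create a block on them, then a block on the uncovered triggers, and so on until none remain. Each block covers at least a $\beta/\lambda$ fraction of its edges. So a build consists of $O(\lambda^2)$ blocks with $O(\lambda k)$ edges in total.

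The pool keeps its builds in slots $0,1,2,\dots$. For the $i$-th insertion into the pool in an epoch, let $2^s$ be the largest power of two dividing $i$. We destroy the builds in the slots below $s$. We then build the triggers that they still held, together with the new trigger, in slot $s$.

**Events.** A split output by a block is appended to the list of its trigger, if that trigger is still in the stage. A drop increases the drop count of the dropped trigger. We call PLACE when a trigger is admitted, when it is dropped, and when the split to which it is pinned fails. The integer $Q=\Theta(\lambda^7)$ is fixed in Lemma 7.

**Algorithm 2** PLACE$(e)$, for a trigger $e=(u,v)$ in stage $j$

1. If $x_u+x_v\ge c(e)$, remove $e$ from the stage, record it for reporting, and return.
2. If the drop count of $e$ equals $Q$:
   - If stage $j$ has passed down fewer than $\lfloor2^{j-1}\rfloor$ triggers in this epoch, pass $e$ down: remove it and admit it to stage $j-1$.
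   - Otherwise stage $j$ *overflows*. Collect all triggers in stages $0,\dots,j$, including the waiting ones. Erase these stages, start a new epoch in each, and admit the collected triggers to stage $j$.
   - In both cases, return.
3. Discard splits from the list of $e$ until one is found that holds. If there is one, pin $e$ to it. Otherwise insert $e$ into the pool.

ADVANCE$(T)$ handles collisions and failures of pinned splits in order of time. It completes all work at one time before it moves the clock. It stops at time $T$, or earlier if a trigger has been recorded.

**Failure times.** For each maximum in (2), we keep one heap of resting counters and one of growing counters. Their keys are $x_v-p_v$ and $x_v-t-p_v$, which are constant between rate changes. The tops of these heaps give the failure time of (2) with $O(1)$ real operations. Each counter also has a heap of its values $\theta_v$ in pinned splits. A global heap holds the resulting failure times.

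A counter occurs in only polylogarithmically many blocks at any time. Hence SETRATE takes $\tilde O(1)$ time.

### 5.2. Analysis

An epoch of stage $j$ admits at most $2^j$ triggers. This is clear for $j=J$. For $j<J$, all of them were passed down during a single epoch of stage $j+1$.

Each trigger enters the pool at most $Q$ times per epoch. Since $N$ is large, we have $Q\le N$. So the pool has at most $2\lambda+1$ slots, and each insertion into the pool puts the trigger into at most $2\lambda+1$ builds.

Consider an epoch of stage $j$ that starts at time $t_0$. Let $M=2^j$ and $K=\lceil M/Q\rceil$. Among the firing times of all triggers in the run, counted with multiplicity, let $\tau$ be the $K$-th smallest that exceeds $t_0$. The horizon of the epoch is $H=[0,\tau)$, or the whole run if $\tau$ does not exist. This horizon is determined when the epoch starts. We call an overflow of stage $j$ within $H$ *early*.

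**Lemma 7.** *For a suitable $Q=\Theta(\lambda^7)$, every epoch ends in an early overflow with probability at most $1/8$, conditionally on everything before it.*

*Proof.* We consider only the part of the epoch that lies within $H$. Let $X\le QM$ be the number of drops. There are at most $M+X$ insertions into the pool. So the blocks that are created have $O(\lambda^2)(M+X)$ edges in total.

Next, we bound the sum of the quantities $Y$ from Lemma 6 over these blocks.

- *Doomed triggers.* A trigger that occurs in a block was found unfired in line 1 at some time $t\ge t_0$. If it is doomed, then its firing time exceeds $t_0$ and lies in $H$. So there are at most $K-1$ such triggers. Each occurs in $O(Q\lambda)$ builds, and hence in $O(Q\lambda^3)$ blocks. Since $Q(K-1)<M$, they contribute $O(\lambda^3M)$.
- *Lasting splits.* Consider the first time that a block outputs a lasting split of $e$. Either $e$ has left the stage, or the split stays in its list for the rest of $H$. In both cases, $e$ is not inserted into the pool again. There are $O(\lambda)$ builds at this time, and $e$ can move into only $O(\lambda)$ later builds. So $e$ is counted in $O(\lambda^3)$ blocks. These triggers also contribute $O(\lambda^3M)$.

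Each collision causes at most two drops. We apply Lemma 6 to each block, conditionally on the history before its creation, and sum. This gives
$$\mathbb EX\le C_1\lambda^3\varepsilon\,(M+\mathbb EX)+C_1\lambda^4M/\varepsilon$$
for an absolute constant $C_1\ge1$ that does not depend on $Q$.

Choose $\varepsilon=1/(2C_1\lambda^3)$, which is at least $1/N$. Then $\mathbb EX\le C_2\lambda^7M$ with $C_2=1+4C_1^2$. Set $Q=\lceil16C_2\lambda^7\rceil$. An overflow requires more than $M/2$ triggers with $Q$ drops each, and so $X>QM/2$. By Markov's inequality, this has probability at most $1/8$. □

We can now prove the guarantee for the data structure.

*Proof of Theorem 2.* Whenever the clock moves, each unrecorded trigger is protected by a split or by a certificate (2). This protection fails no later than the firing time. So every trigger is recorded exactly at its firing time, whatever the random choices are.

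For the running time, let $T_j$ be the number of epochs of stage $j$, and let $T_{J+1}=1$. At most $T_{j+1}$ of these epochs end without an overflow of stage $j$.

If an epoch starts at time $t_0$ and ends at time $t_1$ in an overflow that is not early, then $(t_0,t_1]$ contains at least $K$ firing times. These intervals are disjoint for a fixed stage. So there are at most $N/K\le NQ/2^j$ such epochs. Together with Lemma 7, this gives, for every integer $b$,
$$\mathbb E\min(T_j,b)\le\mathbb ET_{j+1}+NQ/2^j+\tfrac18\,\mathbb E\min(T_j,b).$$
We rearrange and let $b\to\infty$. The numbers $a_j=2^j\,\mathbb ET_j$ then satisfy
$$a_j\le\tfrac47a_{j+1}+\tfrac87NQ,\qquad a_{J+1}\le4N.$$
Hence $a_j=O(NQ)$ for all $j$.

An epoch of stage $j$ has at most $Q2^j$ pool insertions and at most $Q2^j$ collisions. Its blocks have $O(\lambda^2Q2^j)$ edges in total, and they output $O(\lambda Q2^j)$ splits. Each split is examined $O(1)$ times. By Lemma 5, the expected cost of the epoch given its past is therefore $\tilde O(2^j)$, including the cost of erasing it.

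So all epochs together cost $\sum_j\tilde O(a_j)=\tilde O(N)$ in expectation. Initialization takes $O(n)$ time, and each operation takes $\tilde O(1)$ additional time. □

## 6. Exact moat growing

It remains to express the GW scheme through triggers. The only difficulty is that clusters merge while counters do not.

*Proof of Theorem 1.* Each cluster $C$ owns a counter $x_C$, which grows exactly when $C$ is active. Each node $v\in C$ stores an offset $o_v$ such that $d_v=x_C+o_v$. An edge $e=(u,v)$ between clusters $C$ and $C'$ is either marked as tight or has one *current* trigger
$$x_C+x_{C'}\ge c(e)-o_u-o_v.$$
When a current trigger is reported, we mark its edge. We ignore reports of all other triggers.

When two clusters merge, the new cluster takes over the counter of the one with more nodes, and the other counter is stopped for good. We update the offsets in the smaller cluster and declare the triggers of its incident edges no longer current. For each such edge that is unmarked and leaves the new cluster, we insert a new current trigger. A node is in the smaller cluster at most $\log_2n$ times. So there are $N=O(m\log n)$ insertions and $O(n)$ rate changes.

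Each cluster keeps its marked edges in a mergeable heap, ordered by the tie-breaking rule. Edges that have become internal are removed when they reach the top. Two further heaps over the active clusters give the next available merge and the next deactivation.

We begin with ADVANCE$(0)$. Whenever no event is due at the current time, we call ADVANCE with the next deactivation time. Each such call reports a trigger or reaches a deactivation, so there are $O(N+n)$ calls. After each call, all tight edges are marked. By induction, we perform the same events at the same times as the GW scheme, and these times determine the dual values. Theorem 2 and the linear-time pruning phase give the running time. □

**Other activity rules.** The proof uses the prizes only to decide whether a new cluster is active and when it will stop. For Steiner forest, a cluster is active if it separates a demand pair. This can be maintained by scanning the pairs of the smaller cluster at each merge. If no deactivation is pending, we advance by the largest edge cost. So the growth phase for a feasible Steiner forest instance with $k$ pairs takes expected time $\tilde O(n+m+k)$.

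**Size of the numbers.** Suppose that all thresholds and all times in the operations are multiples of $\delta$. Then at any moment each counter has the form $a$ or $t-a$ with $a\in\delta\mathbb Z$, and all potentials lie in $\delta\mathbb Z$. By induction, all failure times and all splits are multiples of $\delta/2$. Their absolute values exceed the largest threshold or time by a factor of at most $O(\lambda)$. Each of the $O(n)$ events of the GW scheme adds at most one bit of precision. So the algorithm is also strongly polynomial in the usual sense on rational inputs.
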